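# Extensible Corecursion, Round by Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the extensible corecursion framework of Blanchette, Popescu, and Traytel, a registered operation may surround the corecursive calls of later definitions. We ask what a given number of registration rounds can define. For finite systems of equations on Rose trees over finite alphabets, with auxiliary labels and branching degrees allowed, the answer is a parallel complexity class. For every $k\ge2$, the operations definable in $k+1$ rounds are exactly the causal operations in uniform $\mathsf{NC}^k$, where trees are presented as tables of their first levels. If operations may also surround their own calls, as in the GSOS format, one obtains exactly the causal operations in $\mathsf P$. In this setting, incremental registration is therefore as expressive as GSOS if and only if $\mathsf{NC}=\mathsf P$. For streams of natural numbers and equations whose numerical functions are polynomially bounded, we characterize the corresponding classes by growth rates. There, the hierarchy is unconditionally strict from two rounds on.

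## 1 Introduction

Corecursive definitions are rarely made in isolation. The shuffle product of streams is defined using their sum, and exponentiation is defined using the shuffle product. Blanchette, Popescu, and Traytel [3] turned this practice into a definitional mechanism. Their framework maintains a *corecursion state*, a stock of well-behaved operations that may appear around corecursive calls. A newly defined operation can be registered, after which it is available to the next definition.

Two formats occur in their construction. Let $\mathsf F$ be the functor that generates the codatatype, $\Sigma$ the signature of the registered operations, and $\Sigma^*$ the terms over it.

**The format of states.** The registered operations are jointly described by an abstract GSOS rule
$$\Sigma\,(A\times \mathsf F A)\to \mathsf F\,(\Sigma^*A).$$
On the right-hand side, operations can be nested freely.

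**The format of registrations.** A new operation with arity functor $\mathsf K$ is described by a parametric function
$$\mathsf K\,(A\times \mathsf F A)\to \mathsf F\,(\Sigma^*(\mathsf K A)).$$
Its calls occur only at the leaves, below older operations.

The second format organizes a development into rounds, and the first forgets them. This suggests a question: *What can be defined in $k$ rounds, and do the rounds eventually exhaust GSOS?*

With arbitrary functors $\mathsf K$, there is nothing to count. Pous and Rot [14] showed that, for polynomial $\mathsf F$, every causal operation is definable by a single distributive law, which in general has an infinite signature. We therefore consider definitions that consist of finitely many equations. Our contributions are the following:

- For Rose trees over finite alphabets, with auxiliary labels and branching degrees allowed, we prove that $k+1$ rounds define exactly the causal operations in uniform $\mathsf{NC}^k$, for every $k\ge2$. For two rounds we obtain only bounds, $\mathsf{NC}^1$ and $\mathsf{NC}^2$.
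- In the same setting, we prove that finite GSOS systems define exactly the causal operations in $\mathsf P$. In particular, the formal languages they define are those decidable in time $2^{O(n)}$.
- For streams of natural numbers and polynomially bounded numerical functions, we characterize $k+1$ rounds ($k\ge1$) and GSOS by growth rates. Each round after the second adds operations, and no number of rounds reaches GSOS.

The equations on trees carry no size bounds, clocks, or tiers. The complexity classes emerge from a discipline that was designed only to ensure that definitions are sound.

## 2 Motivating Examples

### 2.1 Rounds

The pointwise sum of streams needs no earlier operation, so it belongs to the first round. The shuffle product calls itself under the sum, so its definition belongs to the second. This pattern can be continued:
$$
\begin{aligned}
\mathsf{pow}_0\,x&=\mathsf{SCons}\;(\mathsf{head}\,x)^2\;(\mathsf{pow}_0\,(\mathsf{tail}\,x))\\
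\mathsf{pow}_{k+1}\,x&=\mathsf{SCons}\;(\mathsf{head}\,x)\;(\mathsf{pow}_k\,(\mathsf{pow}_{k+1}\,(\mathsf{tail}\,x)))
\end{aligned}
$$
The definition of $\mathsf{pow}_k$ takes $k+1$ rounds. By Pascal's rule, it squares the entry at position $n$ exactly $\binom nk$ times. Each round thus multiplies the number of consecutive steps by a factor of order $n$.

### 2.2 Self-Nesting

The GSOS format also allows an operation to surround its own calls. Writing $g^q$ for $q$-fold application, let
$$\mathsf{nest}_q\,x=\mathsf{SCons}\;(\mathsf{head}\,x)^2\;(\mathsf{nest}_q^{\,q}\,(\mathsf{tail}\,x)).$$
This operation squares the entry at position $n$ exactly $q^n$ times. For $q\ge2$, its equation is not in the format of registrations.

### 2.3 Data-Dependent Calls

On binary trees with labels 0 and 1, a first-round operation can emit the current label and continue in the child selected by that label. Its output at depth $n$ depends on at least $2^n$ input labels, so it needs bounded fan-in circuits of depth $\Omega(n)$.

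If each further round multiplies the depth by $n$, we should expect depth $n^{k+1}$ for $k+1$ rounds. For $k\ge2$, depth $O(n^k)$ turns out to suffice. The addresses needed at one level of the tree are determined by the earlier levels, and this allows the lookups to be pipelined.

## 3 Finite Corecursion States

### 3.1 Systems and Rounds

We use the Rose trees of [3], generated by $\mathsf F A=\mathsf{Nat}\times\mathsf{List}\,A$. A *symbol* $a$ consists of a label and an arity $p$. We write $a(y_1,\dots,y_p)$ for the tree with that root label and the given children. An *alphabet* $\Gamma$ is a finite nonempty set of symbols, and $T_\Gamma$ is the set of finite and infinite trees built from it.

Addresses are words of positive integers. We write $x(w)$ for the symbol of $x$ at address $w$, with $x(w)=\bot$ if there is no such node. An operation is *causal* if, for every $n$, its result up to depth $n$ is determined by its arguments up to depth $n$.

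A *system* over $\Gamma$ has finitely many operation *names*, each with an arity $r\ge0$. For every name $g$ and all $a_1,\dots,a_r\in\Gamma$, it has one equation
$$g(x_1,\dots,x_r)=b(t_1,\dots,t_p)\qquad\text{if } x_i=a_i(x_{i1},\dots,x_{ip_i})\text{ for all } i.$$
Here $b\in\Gamma$ is the *guard*. The *continuations* $t_j$ are finite terms built from names, constructors in $\Gamma$, and the variables $x_i$ and $x_{il}$. Systems are the finite GSOS specifications for $T_\Gamma$. By induction on depth, each has a unique solution, and this solution consists of causal operations.

A system has *$k$ rounds* if its names can be given *ranks* in $\{1,\dots,k\}$ so that, in the equations for a name of rank $j$,

- all names have rank at most $j$, and
- names of rank $j$ are applied to variables only.

This corresponds to advancing the initial corecursion state $k$ times [3, Section 3.6]. For round $j$, take $\mathsf K A$ to be the sum of one power $A^r$ for each name of rank $j$ and arity $r$, plus a summand for the identity operation. Reading bare variables as calls to the identity, the equations describe a parametric function $\mathsf K(A\times\mathsf FA)\to\mathsf F(\Sigma^*(\mathsf KA))$. On root symbols outside $\Gamma$, we let it produce a leaf. Conversely, a parametric function for such a $\mathsf K$ can inspect only root symbols. If it stays within $\Gamma$, it is given there by equations of the above form.

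An operation $f:T_\Delta^r\to T_\Delta$ is *definable* if it agrees on $T_\Delta^r$ with a term of some system over an alphabet $\Gamma\supseteq\Delta$. Terms are the call contexts that the corecursion state makes available. We write $\mathcal G$ for the class of definable operations and $\mathcal R_k$ for those definable in $k$ rounds. The auxiliary symbols in $\Gamma$ may have larger arities than those in $\Delta$, and our constructions use this freedom.

### 3.2 The Complexity of a Causal Operation

Fix a causal $f:T_\Delta^r\to T_\Delta$. Let $d$ be the maximum of 2 and the arities in $\Delta$. Put $D=\{1,\dots,d\}$ and $D_0=D\cup\{0\}$. For $u\in D_0^*$, let $\hat u$ be $u$ with all zeros deleted. As $u$ ranges over $D_0^n$, the word $\hat u$ ranges over all words over $D$ of length at most $n$.

For arguments $\bar x$ and $w\in D^n$, the *instance* $\langle\bar x,w\rangle$ is a string with one bit for each triple $(i,a,u)\in\{0,\dots,r\}\times\Delta\times D_0^n$. For $i=0$, the bit says whether $u=w$. For $i>0$, it says whether $x_i(\hat u)=a$. The position of a bit is obtained by concatenating fixed-length binary codes of $i$, $a$, and the letters of $u$. Unused positions hold 0.

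The length $N=2^{\Theta(n)}$ of an instance depends only on $n$. If $\Delta$ has a symbol of arity at least 2, then $N$ is polynomial in the maximal size of a tree cut off at depth $n$.

We say that $f$ *is in* a complexity class $\mathcal C$ if, for each $b\in\Delta$, some language in $\mathcal C$ contains $\langle\bar x,w\rangle$ exactly when $f(\bar x)(w)=b$.

By $\mathsf{NC}^k$ we mean the languages decided by alternating Turing machines, with random access to the input, in space $O(\log N)$ and time $O(\log^kN)$ on every path. Their union is $\mathsf{NC}$. We use two classical results.

- For $k\ge2$, the class $\mathsf{NC}^k$ consists of the languages with logspace-uniform, bounded fan-in circuits of polynomial size and depth $O(\log^kN)$ (Ruzzo [15]).
- The class $\mathsf P$ consists of the languages decided by alternating machines in space $O(\log N)$ (Chandra, Kozen, and Stockmeyer [7]). By adding a counter, we may assume that every path has polynomial length.

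### 3.3 The Characterization

**Theorem 1.** Let $\Delta$ be an alphabet and $f:T_\Delta^r\to T_\Delta$.

1. For $k\ge2$, we have $f\in\mathcal R_{k+1}$ if and only if $f$ is causal and in $\mathsf{NC}^k$.
2. We have $f\in\mathcal G$ if and only if $f$ is causal and in $\mathsf P$.
3. If $f$ is causal and in $\mathsf{NC}^1$, then $f\in\mathcal R_2$. If $f\in\mathcal R_2$, then $f$ is causal and in $\mathsf{NC}^2$.

Section 4 proves the complexity bounds, and Section 5 constructs the systems. We first record the consequences.

**Corollary 2.**

1. For $k\ge2$, we have $\mathcal R_{k+1}=\mathcal R_{k+2}$ if and only if $\mathsf{NC}^k=\mathsf{NC}^{k+1}$.
2. We have $\bigcup_k\mathcal R_k=\mathcal G$ if and only if $\mathsf{NC}=\mathsf P$.
3. A language over $D$, viewed as a full $d$-ary tree with labels 0 and 1, is definable if and only if it is decidable in deterministic time $2^{O(n)}$.

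*Proof.* In parts 1 and 2, "if" follows directly from Theorem 1. For "only if," associate with $L\subseteq\{0,1\}^*$ a causal operation $f_L$ on full binary trees with labels 0 and 1. The label of $f_L(x)$ at $w$ is 1 exactly when the labels of $x$ at depth $|w|$ spell a word $z10\cdots0$ with $z\in L$.

In logarithmic space, we can extract $z$ from an instance, or detect that there is none. We can also build an instance from $z$, using the least $n$ with $2^n>|z|$. The classes $\mathsf P$ and $\mathsf{NC}^k$ for $k\ge2$ are closed under complement and logspace reductions. Hence $f_L$ is in one of them exactly when $L$ is, and a language that separates two of them yields a separating operation.

Part 3 is the case $r=0$ of Theorem 1(2), since an instance then encodes just $w$, in $2^{\Theta(|w|)}$ bits. ∎

## 4 From Rounds to Circuits

Fix a system over $\Gamma$, a bound $d'\ge2$ on the arities in $\Gamma$, and a depth $n\ge1$. Constants may depend on the system but not on $n$.

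For $m\le n$, the *$m$-table* of a tree $x$ lists $x(u)$ for all $u\in\{1,\dots,d'\}^{\le m}$, using a constant number of bits per entry. The bits for $u$ have *level* $|u|$. An *$m$-circuit* for an operation maps the $m$-tables of its arguments to that of its result. Circuits have bounded fan-in and unrestricted fan-out. We call a family of circuits *small* if they have size $2^{O(n)}$ and can be constructed from $n$ and $m$ in space $O(n)$.

### 4.1 Latency

Let each gate take one unit of time, and let constants be available at time 0. Fix a *slope* $\lambda$. A table is available *with offset* $A\ge0$ if its bits of level $j$ are available by time $A+\lambda j$, for every $j$. A circuit has *latency* $\ell$ if, for all $A\ge0$, input tables with offset $A$ yield an output table with offset $A+\ell$.

Latencies add under composition, and constructors have latency 0. Passing from a tree to one of its children increases the offset by $\lambda$. Placing a tree under a guard recovers this amount. Consequently, the time $\lambda$ is spent once per level of the tree, however many operations are composed.

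### 4.2 The First Two Rounds

**Lemma 3.** There is a constant $c$ such that, for the slope $\lambda=cn$, all names of rank at most 2 have small $m$-circuits of latency $cn$, for all $m\le n$.

*Proof.* We consider only the names of rank at most 2.

*Removing constructors.* For each subterm $s=a(s_1,\dots,s_p)$ of a rank-1 continuation, with $a$ a constructor, introduce a rank-1 name $[s]$. Its arguments are the variables $\bar y$ of $s$. Whatever their root symbols, its equation is
$$[s](\bar y)=a(s_1^\circ,\dots,s_p^\circ).$$
Here $t^\circ$ is $[t]$ applied to the variables of $t$ if $t$ starts with a constructor, and $t^\circ=t$ otherwise. Replace each rank-1 continuation $t$ by $t^\circ$. In rank-2 continuations, replace each constructor $a$ by a rank-1 name $\tilde a$ with equation $\tilde a(\bar y)=a(\bar y)$.

By uniqueness of solutions, the original operations are unchanged. Every rank-1 continuation is now a variable or a single name applied to variables. Let $H\ge1$ bound the heights of all continuations.

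*Symbolic derivatives.* Fix arguments $\bar x$. A *reference* $(i,u)$ denotes the subtree of $x_i$ at $u$. An *expression* is a term built from names and references in which rank-2 names are applied to references only. References have height 0, and each name adds 1.

We define the root symbol $o(e)$ of an expression and its derivatives $\partial_je$, for $j$ up to the arity of $o(e)$. For references,
$$o(i,u)=x_i(u),\qquad \partial_j(i,u)=(i,uj).$$
For $e=g(e_1,\dots,e_r)$, select the equation for $g$ and $o(e_1),\dots,o(e_r)$. If its right-hand side is $b(t_1,\dots,t_p)$, put
$$o(e)=b,\qquad \partial_je=t_j[x_i:=e_i,\ x_{il}:=\partial_le_i].$$
By induction, $o(e)$ is the root symbol of the tree denoted by $e$, and $\partial_je$ denotes its $j$th child.

Moreover, $\partial_je$ is an expression, and
$$\operatorname{height}(\partial_je)\le\operatorname{height}(e)+H.\tag{1}$$
This is clear for references. If $g$ has rank 2, only references are substituted into $t_j$, so the result is an expression of height at most $H$. If $g$ has rank 1, then $t_j$ places at most one rank-1 name above the $e_i$ and $\partial_le_i$, and the induction hypothesis applies.

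Now let $g$ be the name to be computed. For an address $w$ of $g(\bar x)$, let $e_w$ be the derivative of $g((1,\varepsilon),\dots,(r,\varepsilon))$ along $w$. Then $g(\bar x)(w)=o(e_w)$. By (1), $e_w$ has height at most $1+H|w|$. Its references $(i,u)$ satisfy $|u|\le|w|$.

*The circuit.* Store expressions in arrays indexed by the positions of a full tree of height $1+H(n+1)$, whose degree bounds the arities of the names. An entry holds a name, a reference, or a blank. Such an array has $2^{O(n)}$ bits.

The circuit has stages $0,\dots,m$. Stage $j$ receives the input bits of level at most $j$ and the arrays for all $e_w$ with $|w|=j$. The array is blank if $w$ is not an address of the result. The stage computes the symbols $o(e_w)$, with $\bot$ for blank arrays, and these are the outputs of level $j$. If $j<m$, it also computes the arrays for the next stage.

To do so, it computes the root symbol and the derivative arrays of the subexpression at every position of every $e_w$. By (1), none of these arrays overflows. References are handled first, at all positions in parallel. This takes a table lookup and the appending of a letter, both of depth $O(n)$.

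The names are then handled from the bottom up. At a given position, the name and the root symbols of the children amount to a constant number of bits, which select the equation. For a fixed equation, each bit of a derivative array is a constant, a fixed bit of the array for $e_w$, or a fixed bit of a derivative array at a child position. Choosing among the finitely many equations has constant depth. The entire bottom-up pass therefore has depth $O(n)$.

Choose $c$ so that each stage has depth at most $\lambda=cn$. If the inputs have offset $A$, then by induction stage $j$ can start at time $A+\lambda j$ and finishes by time $A+\lambda(j+1)$. The latency is thus $cn$.

A gate is identified by $w$, two array positions, and $O(n)$ further bits. Its predecessors are found by concatenating and splitting these words, in space $O(n)$. Hence the circuits are small. ∎

### 4.3 Further Rounds

**Lemma 4.** For the slope of Lemma 3 and each $k\ge1$, all names of rank at most $k+1$ have small $m$-circuits of latency $O(n^k)$, for all $m\le n$.

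*Proof.* We use induction on $k$. Lemma 3 is the case $k=1$. Let $k\ge2$, and suppose that the names of rank at most $k$ have small circuits of latency $\ell=O(n^{k-1})$. Let $H$ bound the heights of the continuations.

We construct $m$-circuits for all names $g$ of rank $k+1$ by recursion on $m$. For $m=0$, the output is a fixed function of the input roots. For $m>0$, consider each equation for $g$. Compute the $(m-1)$-tables of its continuations by composing $(m-1)$-circuits, and place them under the guard. This gives one candidate table per equation. The input roots select the correct candidate, in some constant depth $c_0$.

Suppose that the inputs have offset $A$ and that the $(m-1)$-circuits of rank $k+1$ have latency $L(m-1)$. The tables for all variables $x_i$ and $x_{il}$ have offset $A+\lambda$. Calls of rank $k+1$ are applied to variables only, so each path through a continuation meets at most one of them. Each continuation therefore has offset
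$$A+\lambda+L(m-1)+H\ell .$$
Its level $j$ becomes level $j+1$ of the result, which absorbs the summand $\lambda$. We may thus take
$$L(0)=c_0,\qquad L(m)=L(m-1)+H\ell+c_0,$$
and so $L(m)=O(n^k)$.

The sizes satisfy $Z(m)\le c_1Z(m-1)+2^{O(n)}$ for a constant $c_1$, which gives $Z(m)=2^{O(n)}$. A gate is identified by a sequence of at most $n$ call sites, followed by a gate of a selector or of a circuit of lower rank. This takes $O(n)$ bits. Following a wire amounts to entering or leaving call sites and adjusting a table address, which can be done in space $O(n)$. ∎

*Proof of the complexity bounds in Theorem 1.* Definable operations are causal. If $f\in\mathcal R_{k+1}$ with $k\ge1$, compose the circuits of Lemma 4 along the defining term. The result has latency $O(n^k)$. Taking offset 0, its depth is at most
$$\lambda n+O(n^k)=O(n^2+n^k).$$
Extracting the tables from an instance and selecting the output at $w$ adds depth $O(n)$. Since $N=2^{\Theta(n)}$, Ruzzo's theorem places $f$ in $\mathsf{NC}^{\max(k,2)}$.

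For an arbitrary system, apply the recursion on $m$ from Lemma 4 to all names at once. The size recurrence does not depend on where the calls occur. The circuit can therefore be built and evaluated in time $2^{O(n)}=N^{O(1)}$. ∎

## 5 From Machines to Rounds

Every corecursive call consumes a letter of the output address, whereas a machine needs its whole configuration at every step. We will fold the address into its second half, use that half as the machine's storage, and spend the first half on iteration.

For a finite nonempty ordered set $B$, we identify a language $X\subseteq B^*$ with a full $|B|$-ary tree with labels 0 and 1. Its root label $oX$ says whether $\varepsilon\in X$, and its children are $\partial_bX=\{w\mid bw\in X\}$. We specify operations by giving $o$ and $\partial_b$ of their results.

Each set of letters contributes two symbols to $\Gamma$. We also add a leaf symbol, and we let equations for unintended root symbols produce that leaf. This allows us to combine systems by taking disjoint unions of their names, keeping all ranks.

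### 5.1 The First Round

A partial function $\sigma:B^*\rightharpoonup C^*$ is *synchronous* if it preserves length and its graph is a regular language over $B\times C$.

**Lemma 5.** The following are definable in one round:

1. regular languages, Boolean operations, and $X\mapsto Xb$ for a letter $b$;
2. $X\mapsto\sigma^{-1}(X)$, for synchronous $\sigma$;
3. $\mathsf{in}_a(x)=\{u\in D_0^*\mid x(\hat u)=a\}$, for $a\in\Delta$;
4. an operation $\mathsf{tree}$ that returns $y\in T_\Delta$ when given languages $(Y_b)_{b\in\Delta}$ over $D_0$ such that $Y_b\cap D^*=\{w\mid y(w)=b\}$;
5. $\bar x\mapsto\{w\in D^*\mid |w|<n_0,\ f(\bar x)(w)=b\}$, as a language over $D_0$, for causal $f$, $b\in\Delta$, and fixed $n_0\ge1$.

*Proof.* (1) A regular language needs one nullary name for each state of a deterministic automaton. Boolean operations commute with derivatives. To append $b$, use names $g_0,g_1$ with $o\,g_\beta(X)=\beta$ and $\partial_cg_\beta(X)=g_{\beta'}(\partial_cX)$, where $\beta'=1$ exactly when $c=b$ and $oX=1$. Then $g_0(X)=Xb$.

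(2) We may assume that the graph of $\sigma$ is nonempty. Take a partial deterministic automaton for it in which every state can reach an accepting state. For each word $w$ and state $q$, at most one $v$ makes $(w,v)$ lead to $q$. Otherwise, extending both runs to acceptance in the same way would give $\sigma$ two values on one word.

For each set $S$ of states, introduce a name $g_S$ with arguments $(Y_q)_{q\in S}$. Its root label is the disjunction of $oY_q$ over the accepting $q\in S$. Its $b$-derivative is $g_{S'}((Y'_{q'})_{q'\in S'})$. Here $S'$ consists of the states $q'$ reached from some $q\in S$ by some letter $(b,c)$, and $Y'_{q'}=\partial_cY_q$ for one fixed choice of such $q$ and $c$.

Let $q_0$ be the initial state. By induction on $w$, the derivative of $g_{\{q_0\}}(X)$ along $w$ has one argument for each state reached by some $(w,v)$, and that argument is the derivative of $X$ along the unique such $v$. Its root label is therefore 1 exactly when $\sigma(w)$ is defined and belongs to $X$.

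(3) The root label of $\mathsf{in}_a(x)$ says whether $x(\varepsilon)=a$. Its 0-derivative is $\mathsf{in}_a(x)$. For $j\in D$, its $j$-derivative is $\mathsf{in}_a$ applied to the $j$th child of $x$, or $\emptyset$ if there is none.

(4) Put $\mathsf{tree}(\bar Y)=b(\mathsf{tree}(\partial_1\bar Y),\dots,\mathsf{tree}(\partial_p\bar Y))$. Here $b$ is the first symbol with $oY_b=1$, or a default symbol if there is none, and $p$ is its arity.

(5) For each $w\in D^*$ with $|w|<n_0$, use a name $g_w$. Its intended arguments are the derivatives of all $\mathsf{in}_a(x_i)$ along all $u\in D_0^{|w|}$. Their root labels determine $\bar x$ up to depth $|w|$, and hence determine whether $f(\bar x)(w)=b$. Let this be the root label of $g_w$. Its $j$-derivative is $g_{wj}$ applied to the children of its arguments, or $\emptyset$ if $j=0$ or $|w|+1=n_0$. The required term is $g_\varepsilon$ applied to the $\mathsf{in}_a(x_i)$. ∎

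### 5.2 Folding Addresses

From now on, let $B=D_0\times(D_0\cup\{*\})$. Define $\mathsf{fold}:D_0^*\to B^*$ by
$$\mathsf{fold}(\varepsilon)=\varepsilon,\qquad \mathsf{fold}(j)=(j,*),\qquad \mathsf{fold}(j\,w\,l)=\mathsf{fold}(w)\,(l,j).$$
If $|w|=n$, then $\mathsf{fold}(w)$ has length $\lceil n/2\rceil$. With a fresh letter $\#$, put
$$\mathsf{pad}(w)=\#^{\lfloor n/2\rfloor}\,\mathsf{fold}(w).$$
The function $\mathsf{pad}$ is injective and preserves length.

**Lemma 6.** The operations $X\mapsto\mathsf{pad}(X)$ and $Y\mapsto\mathsf{pad}^{-1}(Y)$ are definable in two rounds.

*Proof.* Let $P$ be the graph of $\mathsf{pad}$, a language over $D_0\times(B\cup\{\#\})$. Since $\mathsf{pad}(jwl)=\#\,\mathsf{pad}(w)\,(l,j)$, we have
$$oP=1,\qquad \partial_{\langle j,(j,*)\rangle}P=\{\varepsilon\},\qquad \partial_{\langle j,\#\rangle}P=\bigcup_{l\in D_0}P\,\langle l,(l,j)\rangle,$$
and all other derivatives are empty. By Lemma 5(1), these equations define $P$ as a nullary name of rank 2.

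The image under a letter-to-letter map $\pi$ also has rank 2:
$$o\,\pi(Z)=oZ,\qquad\partial_c\,\pi(Z)=\bigcup_{z:\ \pi(z)=c}\pi(\partial_zZ).$$
Inverse images are covered by Lemma 5(2). With the two projections $\pi_1$ and $\pi_2$, we obtain
$$\mathsf{pad}(X)=\pi_2(P\cap\pi_1^{-1}X),\qquad \mathsf{pad}^{-1}(Y)=\pi_1(P\cap\pi_2^{-1}Y).\qquad∎$$

### 5.3 Iteration

Let $C$ be a finite set of letters not containing $\#$. For $Y\subseteq(C\cup\{\#\})^*$, put $Y[m]=\{\gamma\in C^*\mid\#^m\gamma\in Y\}$.

**Lemma 7.** Let $\mathsf{step}$ be definable in one round, and let $S$ be a map on languages over $C$ such that $\mathsf{step}(Y)[m]=S(Y[m])$ for all $Y$ and $m$.

1. For each $k\ge0$, some operation $I_k$ definable in $k+1$ rounds satisfies $I_k(Y)[m]=S^{\binom mk}(Y[m])$.
2. For each $q\ge1$, some definable operation $J$ satisfies $J(Y)[m]=S^{e(m)}(Y[m])$, where $e(m)\ge q^{m-1}$ for $m\ge1$.

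*Proof.* Let $I_0=\mathsf{step}$. Both $I_{k+1}(Y)$ and $J(Y)$ have root label $oY$ and $c$-derivative $\partial_cY$ for $c\in C$. Their remaining derivatives are
$$\partial_\#I_{k+1}(Y)=I_k(I_{k+1}(\partial_\#Y)),\qquad \partial_\#J(Y)=\mathsf{step}(J^q(\partial_\#Y)).$$
The name $I_{k+1}$ has rank $k+2$.

Both operations leave $Y[0]$ unchanged, and $(\partial_\#Y)[m]=Y[m+1]$. Part 1 follows by induction on $k$ and then on $m$, using $\binom mk+\binom m{k+1}=\binom{m+1}{k+1}$. Part 2 follows by induction on $m$, with $e(0)=0$ and $e(m+1)=1+q\,e(m)$. ∎

### 5.4 The Simulation

Let $f$ be causal and in $\mathsf{NC}^k$ with $k\ge1$, or in $\mathsf P$. Fix $b\in\Delta$. Accordingly, let $T(n)$ be $cn^k$ or $2^{cn}$, for a sufficiently large constant $c$.

**Lemma 8.** There are an alternating multitape machine $M$ and a number $n_0$ with the following properties. Let $n\ge n_0$ and $w\in D^n$. Start $M$ on tapes of exactly $\lceil n/2\rceil$ cells, whose ends it can sense, with $\mathsf{fold}(w)$ on the first tape and the others blank.

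1. Every nonfinal configuration is existential or universal and has two successors, possibly equal. Every path ends within $T(n)$ steps.
2. A final state accepts, rejects, or is a positive or negative *query* $(i,a)$. At a query, the first tape holds $\mathsf{fold}(u)$ for some $u\in D_0^n$. A positive query accepts if and only if $x_i(\hat u)=a$, and a negative one if and only if $x_i(\hat u)\ne a$.
3. For all $\bar x\in T_\Delta^r$, the machine accepts if and only if $f(\bar x)(w)=b$.

*Proof.* By Section 3.2, an alternating machine decides whether $f(\bar x)(w)=b$ from the input $\langle\bar x,w\rangle$, in space $O(n)$ and time $O(n^k)$ or $2^{O(n)}$. Our machine first recovers $w$ in $O(n)$ steps and then simulates that machine.

When an input position is to be read, $M$ guesses the answer existentially and branches universally. One branch continues the simulation, at constant overhead. The other checks the guess and halts. Unused positions, positions beyond the input, and triples with $i=0$ are checked directly. For any other triple $(i,a,u)$, the machine writes $\mathsf{fold}(u)$ on its first tape and enters the appropriate query state. A check takes $O(n)$ steps and occurs at most once on each path.

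Finally, enlarging the alphabets of the work tapes packs their $O(n)$ cells into $\lceil n/2\rceil$ cells, and the branching can be made binary at constant cost. ∎

*Proof of the definability claims in Theorem 1.* Encode a configuration of $M$ as a word of length $\lceil n/2\rceil$ over a finite set $C$. Its $j$th letter records the state, the $j$th cell of each tape, and the heads that are on those cells.

Consider the following partial functions:

- $\mathsf{init}$ maps a word over $B$ to the initial configuration with that word on the first tape;
- $\mathsf{next}_0$ and $\mathsf{next}_1$ map a configuration to its successors;
- $\mathsf{tape}$ maps a configuration to the contents of its first tape, if that is a word over $B$.

All are synchronous. For the successors, a finite automaton can guess the transition taken and verify it by comparing adjacent letters. Extend the functions to words with a prefix $\#^m$ by copying that prefix. They remain synchronous.

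Let $\mathit{Ex}$, $\mathit{Un}$, $\mathit{Fin}$, $\mathit{Acc}$, and $Q^\pm_{i,a}$ be the regular languages of words $\#^m\gamma$ in which $\gamma$ is a configuration whose state is, respectively, existential, universal, final, the accept state, or the indicated query. Define
$$
\begin{aligned}
Z_{i,a}&=\mathsf{tape}^{-1}(\mathsf{pad}(\mathsf{in}_a(x_i))),\\
Y_0&=\mathit{Acc}\cup\bigcup_{i,a}\big((Q^+_{i,a}\cap Z_{i,a})\cup(Q^-_{i,a}\setminus Z_{i,a})\big),\\
\mathsf{step}(Y)&=(\mathit{Fin}\cap Y)\cup\big(\mathit{Ex}\cap(\mathsf{next}_0^{-1}Y\cup\mathsf{next}_1^{-1}Y)\big)\cup\big(\mathit{Un}\cap\mathsf{next}_0^{-1}Y\cap\mathsf{next}_1^{-1}Y\big).
\end{aligned}
$$
By Lemmas 5 and 6, $Y_0$ is definable from $\bar x$ in two rounds, and $\mathsf{step}$ is definable in one. Since $\mathsf{step}$ treats all prefixes $\#^m$ alike, it satisfies the hypothesis of Lemma 7 for some $S$.

Let $w\in D^n$ with $n\ge n_0$, and put $h=\lfloor n/2\rfloor$. Consider the configurations $\gamma$ reachable in the run on $w$. If $\gamma$ is a query about $u$, then $\mathsf{tape}(\#^h\gamma)=\mathsf{pad}(u)$. Since $\mathsf{pad}$ is injective, $\#^h\gamma\in Z_{i,a}$ holds exactly when $x_i(\hat u)=a$. Thus a final $\gamma$ belongs to $Y_0[h]$ exactly when it accepts. By induction on $t$, whenever all paths from $\gamma$ end within $t$ steps,
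$$\gamma\in S^t(Y_0[h])\iff\gamma\text{ accepts}.\tag{2}$$

We now iterate often enough, enlarging $n_0$ if necessary.

- For $\mathsf{NC}^k$, choose $q$ with $q\binom hk\ge T(n)$ for all $n\ge n_0$, and put $Y=I_k^{\,q}(Y_0)$.
- For $\mathsf P$, choose $q$ with $q^{h-1}\ge T(n)$ for all $n\ge n_0$, and put $Y=J(Y_0)$.

By Lemma 7 and (2), the language $\mathsf{pad}^{-1}(\mathsf{init}^{-1}(Y))$ contains a word $w\in D^*$ of length at least $n_0$ exactly when $f(\bar x)(w)=b$. Intersect it with the regular language of words of length at least $n_0$, and add the shorter words using Lemma 5(5). Doing this for every $b\in\Delta$ and applying $\mathsf{tree}$ gives a term for $f$.

In the case of $\mathsf{NC}^k$, all names have rank at most $\max(2,k+1)=k+1$. This completes the proof of Theorem 1. ∎

## 6 Streams of Numbers

By Corollary 2, separating the higher classes on trees is equivalent to separating complexity classes. With unbounded labels, the amount of iteration can be read off the size of the output, and no complexity assumption is needed.

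Call $\varphi:\mathbb N^p\to\mathbb N$ *polynomially bounded* if $\varphi(\bar v)\le\max(2,\bar v)^c$ for some constant $c$. We do not require $\varphi$ to be computable.

A *stream system* has finitely many names $g(\bar z;\bar x)$, with numerical parameters $\bar z$ and stream arguments $\bar x$. Each name is defined by a finite case distinction on $\bar z$ and the heads of $\bar x$. Each case has the form
$$g(\bar z;\bar x)=\mathsf{SCons}\;\varphi\;t,$$
where $t$ is built from names, $\mathsf{SCons}$, and the streams $x_i$ and $\mathsf{tail}\,x_i$. The number $\varphi$ and all numerical arguments in $t$ must be polynomially bounded functions of $\bar z$ and the heads of $\bar x$.

Rounds are defined as before, with the stream arguments of same-rank calls restricted to the $x_i$ and $\mathsf{tail}\,x_i$. The arity functors are now finite sums of functors $\mathsf{Nat}^p\times A^r$. An operation is definable if it is the value of a term whose numerical arguments are constants. The stream sum and shuffle product of [3] are covered. Their stream exponentiation is not, because its head function is exponential.

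Put $\|v\|=\log_2\log_2\max(2,v)$. Given arguments $\bar x$, let $M_n$ be the maximum of 2 and their entries at positions $0,\dots,n$.

**Theorem 9.** Let $f:\mathsf{Stream}^r\to\mathsf{Stream}$ and $k\ge1$. Then $f$ is definable by a stream system with $k+1$ rounds if and only if it is causal and there is a constant $c$ such that
$$\|f(\bar x)(n)\|\le\|M_n\|+c\,(n+1)^k\qquad\text{for all }\bar x\text{ and }n.$$
It is definable by an arbitrary stream system if and only if the same holds with $c^{n+1}$ in place of $c\,(n+1)^k$.

*Proof.* Suppose that $f$ is definable. Causality follows by induction on the position. Choose a constant $\lambda\ge0$ such that each numerical function in the system satisfies $\|\varphi(\bar v)\|\le\|\max(2,\bar v)\|+\lambda$.

We adapt the notion of latency. Say that $g$ has latency $\ell$ *up to $n$* if, for every $A\ge0$, the bounds
$$\|z_i\|\le A,\qquad \|x_i(m)\|\le A+\lambda m\quad(m\le n)$$
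imply $\|g(\bar z;\bar x)(m)\|\le A+\lambda m+\ell$ for all $m\le n$. Latencies add under composition, $\mathsf{SCons}$ has latency 0, and every name has latency $\lambda$ up to 0.

Assume these bounds up to $n>0$, and consider the applicable equation for $g$. The numerical arguments in $t$ and the streams $x_i$ and $\mathsf{tail}\,x_i$ satisfy the bounds up to $n-1$, with $A+\lambda$ in place of $A$. The guard shifts positions by one. So if every continuation has latency $\ell$ up to $n-1$, then $g$ has latency $\max(\lambda,\ell)$ up to $n$.

Let $H\ge1$ bound the heights of the continuations. It follows that the names of rank at most $j$ have latency $\ell_j(n)$ up to $n$, where
$$\ell_0(n)=0,\qquad \ell_{j+1}(0)=\lambda,\qquad \ell_{j+1}(n+1)=\ell_{j+1}(n)+H\ell_j(n).$$
Hence $\ell_{k+1}(n)=O((n+1)^k)$. Without ranks, we obtain the latency $\lambda H^n$. Both growth bounds follow by taking $A$ to be $\|M_n\|$ plus a constant that covers the numerals in the defining term.

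Conversely, let $f$ be causal and satisfy one of the bounds. Choose an injective, polynomially bounded $\pi:\mathbb N^{r+1}\to\mathbb N$ whose value is at least 2 and at least each argument, such as iterated Cantor pairing plus 2. In the first round, define
$$\mathsf{hist}(z;\bar x)=\mathsf{SCons}\;z'\;(\mathsf{hist}(z';\mathsf{tail}\,\bar x)),\qquad z'=\pi(z,\mathsf{head}\,\bar x).$$
Let $v=\mathsf{hist}(0;\bar x)$. Then $v(n)\ge M_n$. By inverting $\pi$ until we reach 0, we can recover from $v(n)$ both $n$ and the arguments up to position $n$. By causality, $f(\bar x)(n)=F(v(n))$ for some function $F:\mathbb N\to\mathbb N$.

Squaring a number that is at least 2 adds exactly 1 to its $\|\cdot\|$-value. With the operations of Section 2, let $y$ be $(\mathsf{pow}_0\circ\mathsf{pow}_k)^q(v)$ for the first bound and $\mathsf{nest}_q^{\,q}(v)$ for the second. Then $\|y(n)\|-\|v(n)\|$ equals $q\,(1+\binom nk)$ or $q^{n+1}$, respectively. For sufficiently large $q$, the assumed bound gives $f(\bar x)(n)\le y(n)$ for all $\bar x$ and $n$. Hence
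$$f(\bar x)(n)=\min(F(v(n)),\,y(n)).$$
The function $(\alpha,\beta)\mapsto\min(F(\alpha),\beta)$ is polynomially bounded, and its pointwise extension to streams takes one round. This yields the required term. ∎

**Corollary 10.** For $k\ge2$, the operation $\mathsf{pow}_k$ is definable by a stream system with $k+1$ rounds but not by one with $k$ rounds. The operation $\mathsf{nest}_2$ is definable by a stream system, but not in any number of rounds.

*Proof.* On the constant stream of 2s, their entries at position $n$ have $\|\cdot\|$-values $\binom nk$ and $2^n$. Apply Theorem 9. ∎

## 7 Related Work

**Rule formats.** GSOS is due to Bloom, Istrail, and Meyer [4], and its abstract form to Turi and Plotkin [16]. Milius, Moss, and Schwencke [13] developed a modular theory in which solutions of recursive definitions serve as given operations in later ones. The rounds that we count are those of Blanchette, Popescu, and Traytel [3]. The subsequent AmiCo tool [2] also lets a function appear around its own calls. For finite systems on trees, Theorem 1 identifies this relaxation with the step from $\mathsf{NC}$ to $\mathsf P$.

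**Expressiveness.** The closest semantic results identify definability with causality. They are due to Hansen, Kupke, and Rutten for streams [8] and to Pous and Rot for polynomial functors [14]. Both allow infinite signatures. Theorem 1(2) determines which causal tree operations remain when the specification must be finite.

For finite specifications, Aceto [1] and Bonsangue, Milius, and Rot [6] gave formats that preserve finite-state behavior. The bipointed format of [6] is essentially our first round after the removal of constructors, and $\mathsf{nest}_q$ is a variant of their Example 3.4. Winter, Bonsangue, and Rutten [18] characterized context-free languages by equations on derivatives, and the definition of $P$ in Lemma 6 is in that style. Vaandrager [17] showed that no effective operational semantics for an enumerable language captures all effective process graphs, and he bounded the growth of branching in guarded CCS-like calculi. To our knowledge, neither finite GSOS on trees nor the hierarchy of registration rounds had been matched with complexity classes.

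**Implicit complexity.** Classifying programs by nesting depth and growth is an old idea, exemplified by the loop hierarchy of Meyer and Ritchie [12]. Leivant [9] characterized $\mathsf{NC}$ by ramified recursion on trees, and Marion and Péchoux [11] characterized its levels by first-order programs with interpretations. Leivant and Ramyaa [10] studied implicit characterizations for coinductive data.

The closest work in technique is that of Bonfante, Kahle, Marion, and Oitavem [5], who capture each $\mathsf{NC}^k$ by combining in-place recursion on finite trees with $k$-fold iteration. Section 5 owes to this line of work the idea of using tree addresses as configurations of an alternating machine and iterating a local update. Their recursion schemes were designed for the complexity classes, whereas ours is prescribed by the corecursion framework. It has no separate clock argument and must produce each level of output before seeing the next level of input, which is why we fold addresses. It also permits data-dependent calls, which is why the exact upper bound needs pipelining.

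## 8 Conclusion

The number of registration rounds measures a computational resource. For finite systems on Rose trees with auxiliary symbols, $k+1$ rounds capture the causal part of $\mathsf{NC}^k$ for every $k\ge2$, and self-nesting captures the causal part of $\mathsf P$. In this setting, every self-nested definition can be replaced by a sequence of registrations precisely if $\mathsf{NC}=\mathsf P$. For streams with polynomially bounded numerical functions, such a replacement is in general impossible.

Two questions remain open here. We have placed two rounds on trees between $\mathsf{NC}^1$ and $\mathsf{NC}^2$ without identifying the class. And while our complexity bounds also hold when the branching degree is fixed, our simulations increase it, so the exact power of finite systems on binary trees alone is still to be determined.
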